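# Monotone Reliability Acceptance Sampling Plans in Presence of Dependent Competing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We call a sampling plan monotone if a longer life of a test unit never makes acceptance of the lot less likely. We ask how many units a monotone plan can save over pass/fail (attribute) testing. For independent Weibull competing risks with a common shape, two inspections save a fixed fraction of the sample. We show that this fraction tends to zero once the consumer must also be protected against a shared gamma frailty, however small the bound on its variance. If the attribute plan needs $n_A$ units, the best monotone plan with $M$ inspections saves $\{(1-M^{-2})K+o(1)\}\sqrt{n_A}$ units, with an explicit constant $K$. This optimum is taken over all inspection times, withdrawal rules and monotone decision rules. Under continuous monitoring it is attained by a trimmed geometric mean. We also obtain exact finite-sample results. In particular, attribute plans are the only monotone plans whose acceptance probability depends on the reliability of the lot alone.

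## 1. Introduction

The simplest way to decide on a lot is to run some units to the mission time $t_0$ and count the survivors. This attribute plan needs no lifetime model. Reliability acceptance sampling plans (RASPs) use a model and information on the failure times in order to reach the same risks with fewer units.

Under the progressive Type-I interval censoring (PIC-I) schemes of Aggarwala (2001), units are inspected at prefixed times and some survivors are withdrawn. Huang and Wu (2008) designed RASPs for these schemes, and Wu and Huang (2014) treated independent competing risks. Das, Roy and Pradhan (2024) made Weibull risks dependent through a gamma frailty, which leads to a Burr XII lifetime (see also Ye, Hong and Xie, 2013). They accept a lot when the maximum likelihood estimate (MLE) of its reliability is large, and they optimize the inspection interval for this rule.

Such a rule can accept one sample and reject another in which every unit lasts at least as long. Section 6 gives an example. A producer would find this hard to accept. It is therefore natural to ask whether a better rule can remove the anomaly and keep the saving.

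Several earlier results bear on this question. Monotone tests were studied by Lehmann (1952) and by Laska and Meisner (1989) for hypotheses about several parameters. The attribute plan is known to be optimal when the lifetime law is unrestricted (Lehmann and Romano, 2005, Chapter 3). Hanson and Koopmans (1964) and Barlow and Proschan (1966) obtained conservative limits from order statistics by convexity arguments.

Smoothing is also known to improve the empirical distribution function and sample quantiles at second order (Azzalini, 1981; Reiss, 1981; Falk, 1984), and Jones (1990) identified the uniform kernel as optimal for the former. Our constructions use these ideas. Our lower bounds use least favourable pairs, in the spirit of Huber and Strassen (1973) and Dümbgen (2003). The smoothing results compare particular estimators. We know of no earlier bound over all monotone plans in a parametric life-testing model, where unrestricted plans gain at first order.

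This article makes three contributions. First, we give exact finite-sample limitations of monotone plans under the frailty model. Second, we determine their least sample size up to $o(\sqrt{n_A})$, for every number of inspections, and construct plans that attain it. Third, we show that a fixed fraction of the sample can be saved if either monotonicity or protection against additional dependence is given up.

Section 2 defines the plans and Section 3 describes the model. The exact results are in Section 4 and the optimal plans in Section 5. Section 6 gives numerical illustrations and Section 7 concludes. The theorems are proved in the appendices.

## 2. General Framework

A unit has a lifetime $T$ and a cause of failure $C\in\{1,\dots,J\}$, and the units of a sample are independent and identically distributed. A *plan of size $n$* is a measurable function $A(\mathbf t,\mathbf c)\in[0,1]$. It gives the probability of accepting the lot when the $n$ units have potential lifetimes $\mathbf t$ and causes $\mathbf c$. Random withdrawals and any other randomization are averaged out in $A$. The definition thus covers continuous, adaptive and sequential tests of at most $n$ units.

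Given a schedule $\mathbf L=(L_1<\dots<L_M)$, we call $A$ an *$\mathbf L$-plan* if it depends on each $t_k$ only through the inspection interval containing it. Any decision rule under a PIC-I scheme is an $\mathbf L$-plan, whatever the withdrawal rule.

A plan is *monotone* if $A$ is nondecreasing in each $t_k$, with the causes held fixed.

**Lemma 1.** *Suppose that under both $P$ and $Q$ the cause is independent of $T$ and has the same law. If $Q(T>t)\le P(T>t)$ for all $t$, then $E_QA\le E_PA$ for every monotone plan. For an $\mathbf L$-plan, the inequality is needed only at the inspection times.*

*Proof.* Use the same causes under both laws, and couple the lifetimes, or their interval indices, through their quantile functions. ∎

## 3. Frailty Model

Following Das et al. (2024), let the potential failure times be conditionally independent Weibull variables with scales $\eta_j$ and common shape $\gamma$. Their hazards are multiplied by a shared gamma frailty with mean 1 and variance $\nu$. The reliability function is

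$$\bar F(t)=\Big[1+\nu\sum_{j=1}^J(t/\eta_j)^\gamma\Big]^{-1/\nu},$$

and $\nu=0$ is the independent model. The cause is independent of $T$, with probabilities proportional to $\eta_j^{-\gamma}$.

A lot $\theta$ can therefore be described by its reliability $\pi=\bar F(t_0)$, by $\gamma$ and $\nu$, and by its cause probabilities. These vary independently. Whenever we compare two laws, we give them the same cause probabilities.

For $0<u<1$, put

$$G_\nu(u)=\log\frac{u^{-\nu}-1}{\nu},\qquad q_\nu(u)=-\frac1{G_\nu'(u)}=\frac{u(1-u^\nu)}{\nu},$$

$$\kappa_\nu(u)=\frac{q_\nu'(u)}{q_\nu(u)}=\frac1u\Big(1-\frac{\nu}{u^{-\nu}-1}\Big),$$

taking limits at $\nu=0$. With $U=\bar F(T)$, which is uniform,

$$\log(T/t_0)=\{G_\nu(U)-G_\nu(\pi)\}/\gamma. \tag{1}$$

We also allow $\nu=\infty$, with $G_\infty(u)=-\log u$, $q_\infty(u)=u$ and $\kappa_\infty(u)=1/u$. Then (1) gives the Pareto law $\bar F(t)=\min\{1,\pi(t/t_0)^{-\gamma}\}$. By Scheffé's lemma, this is the total variation limit of the lots with reliability $\pi$, shape $\nu\gamma$ and variance $\nu\to\infty$. Counting it as a lot therefore adds no requirement when $\nu$ is unbounded.

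Call $x\mapsto G_{\nu'}(\bar F(t_0e^x))$ the *$\nu'$-plot* of a lot. A lower plot means a higher reliability. The plots of lots with variance $\nu'$ are the increasing straight lines, cut off at zero if $\nu'=\infty$. The next lemma says that log-lifetimes increase with $\nu$ in the convex order of van Zwet (1964).

**Lemma 2.** *Let $\nu<\nu'\le\infty$. Then $G_{\nu'}\circ G_\nu^{-1}$ is increasing and strictly convex. Every lot $\theta$ with variance $\nu$ has a tangent lot $\theta^+$ with variance $\nu'$ such that*

$$\bar F_{\theta^+}(t_0)=\bar F_\theta(t_0),\qquad \bar F_{\theta^+}(t)>\bar F_\theta(t)\quad\text{for all } t\ne t_0.$$

*Proof.* Since $(u^{-\nu}-1)/\nu=\int_0^{-\log u}e^{\nu s}ds$, we have $\partial_\nu\kappa_\nu>0$. Let $h=G_{\nu'}\circ G_\nu^{-1}$. At the point $G_\nu(u)$,

$$h'=q_\nu(u)/q_{\nu'}(u)>0,\qquad h''=h'\,q_\nu(u)\{\kappa_{\nu'}(u)-\kappa_\nu(u)\}>0.$$

Thus the $\nu'$-plot of $\theta$ is strictly convex, and its tangent at $x=0$ defines $\theta^+$. ∎

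## 4. Development of Sampling Plans

Let $\nu_1\le\infty$ be the largest frailty variance considered possible. A plan is usually reported through its operating characteristic curve, which gives the acceptance probability as a function of $\pi$. We first identify the monotone plans for which such a curve exists.

**Theorem 1.** *Let $\nu_1>0$ and fix $\pi\in(0,1)$. Suppose that a monotone plan has the same acceptance probability at all lots with reliability $\pi$ and $\nu\le\nu_1$. Then, on the set where no $t_k$ equals $t_0$, it depends on the lifetimes only through the indicators $1\{t_k>t_0\}$.*

The proof is given in Appendix A. The conclusion fails under independence. By (1), the monotone rule that compares the geometric mean of the lifetimes with $t_0$ then has an acceptance probability depending on $\pi$ alone.

From now on we require only bounds on the two risks. Fix $\alpha,\beta\in(0,1/2)$ and a planning lot $\theta_0$ with reliability function $\bar F_0$ and parameters $\pi_0,\gamma_0$ and $\nu_0<\infty$. Let $\pi_1=\pi_0-\delta\in(0,\pi_0)$. A lot is *rejectable* if $\pi\le\pi_1$ and $\nu\le\nu_1$. A plan is *valid* if

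$$E_{\theta_0}A\ge1-\alpha,\qquad E_\theta A\le\beta\quad\text{for every rejectable }\theta.$$

Let $N(s,s')$ be the least $n$ for which a possibly randomized test of $\mathrm{Bin}(n,s)$ against $\mathrm{Bin}(n,s')$ has risks at most $\alpha$ and $\beta$. The Neyman–Pearson attribute plan is monotone and valid, and has size $n_A=N(\pi_0,\pi_1)$.

For a schedule $\mathbf L$, write $s_i=\bar F_0(L_i)$. If $t_0=L_k^\omega L_{k+1}^{1-\omega}$ with $0<\omega<1$, define $\pi^*$ by

$$G_{\nu_1}(\pi^*)=\omega G_{\nu_1}(s_k)+(1-\omega)G_{\nu_1}(s_{k+1}).$$

Put $\pi^*=s_1$ if $t_0<L_1$, and $\pi^*=0$ if $t_0>L_M$.

**Theorem 2.** *Let $\nu_0<\nu_1$ and fix $\mathbf L$.*

*(I) Suppose that a rejectable lot has reliabilities $s_i'$ at the inspection times and that, for some $k$, we have $s_k'<s_k$ and*

$$\frac{1-s_i'}{1-s_k'}\le\frac{1-s_i}{1-s_k}\quad(i<k),\qquad \frac{s_i'}{s_k'}\ge\frac{s_i}{s_k}\quad(i>k). \tag{2}$$

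*Then every valid monotone $\mathbf L$-plan has size at least $N(s_k,s_k')$.*

*(II) If $t_0$ is an inspection time, there is $\delta_0>0$ such that, for all $\delta<\delta_0$ and all $\alpha,\beta$, the least size of a valid monotone $\mathbf L$-plan is exactly $n_A$.*

*(III) If $t_0$ is not an inspection time, then $\pi^*<\pi_0$. A valid monotone $\mathbf L$-plan of some size exists if and only if $\pi_1<\pi^*$.*

**Corollary 1.** *Suppose that $t_0$ is not an inspection time. Let $\hat\pi$ be an estimator from the PIC-I data that is consistent at every lot with $0<\nu<\infty$. For each $\pi_c\in(0,1)$, the rule that accepts when $\hat\pi>\pi_c$ is non-monotone for all large $n$.*

The proofs are given in Appendix B. The corollary applies to every schedule that Das et al. (2024) report for the frailty model. Replacing the MLE by another consistent estimator therefore cannot remove the anomaly.

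## 5. Optimal PIC-I Schemes

### 5.1 Optimal monotone plans

Let $n_M$ be the least size of a valid monotone plan with at most $M$ prefixed inspections. The schedule may depend on $\delta$. Let $n_\infty$ be the least size of any valid monotone plan. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and

$$z=z_\alpha+z_\beta,\qquad v=\pi_0(1-\pi_0),\qquad \Delta=\kappa_{\nu_1}(\pi_0)-\kappa_{\nu_0}(\pi_0),\qquad \ell=\frac1{v\Delta}.$$

**Theorem 3.** *Let $0\le\nu_0<\nu_1\le\infty$. Fix $\theta_0,\alpha,\beta$ and $M\in\{1,2,\dots,\infty\}$. As $\delta\to0$, we have $n_A\sim z^2v/\delta^2$ and*

$$n_A-n_M=\Big\{\Big(1-\frac1{M^2}\Big)\frac{z}{12\,v^{3/2}\Delta}+o(1)\Big\}\sqrt{n_A}. \tag{3}$$

*For finite $M$, this saving is attained without intermediate withdrawals at the inspection times*

$$L_i=t_0\exp\Big\{\frac{\delta e_i}{\gamma_0q_{\nu_0}(\pi_0)}\Big\},\qquad e_i=\frac{\ell}{M}\Big(i-\frac{M+1}2\Big). \tag{4}$$

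*For $M=\infty$, it is attained by Algorithm 1. That plan also accepts every lot with $\pi\ge\pi_0$ and $\nu\ge\nu_0$ with probability at least $1-\alpha$, whatever its shape.*

The proof is given in Appendices C and D. Two inspections thus achieve $3/4$ of the largest possible saving, and three achieve $8/9$. The last assertion shows that, for $M=\infty$, (3) also holds when both risks are required uniformly over $\nu\in[\nu_0,\nu_1]$ and all shapes.

**Algorithm 1. Trimmed geometric mean plan**

1. For a trial size $n$, put $w=n\ell\delta$ and order the lifetimes as $T_{[1]}\ge\dots\ge T_{[n]}$.
2. For real $j$ with $I_j=[j-\frac w2,j+\frac w2]\subset[\frac12,n+\frac12]$, let $\omega_i$ be the length of $I_j\cap[i-\frac12,i+\frac12]$ divided by $w$.
3. Accept the lot if $\sum_i\omega_i\log T_{[i]}>\log t_0$.
4. Use the largest $j$ for which a lot with parameters $(\pi_0,\nu_0)$ is accepted with probability at least $1-\alpha$.
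5. Take the least $n$ for which this $j$ exists and a lot with parameters $(\pi_1,\nu_1)$ is accepted with probability at most $\beta$.

Theorems 2 and 3 remain true if rejectable lots may have unequal shapes $\gamma_j$. The $\nu$-plot of such a lot is $\log\sum_j(t_0e^x/\eta_j)^{\gamma_j}$, which is convex, so a tangent lot with a common shape dominates it. Our monotone plans ignore the causes and therefore remain valid.

### 5.2 Plans under weaker requirements

The loss of the first-order saving needs both monotonicity and protection against additional dependence.

**Theorem 4.** *In each of the following cases there are a fixed schedule and $\rho<1$ such that, for all small $\delta$, a valid plan of size at most $\rho n_A$ exists.*

*(I) $\nu_1=\nu_0$, which includes the independent model. The plan is monotone and uses two inspections.*

*(II) $\nu_1>\nu_0$. The plan is not required to be monotone and uses three inspections.*

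The proof is given in Appendix E. In particular, for an independent planning lot, $\limsup n_\infty/n_A<1$ when $\nu_1=0$, whereas $n_\infty/n_A\to1$ for every fixed $\nu_1>0$.

## 6. Numerical Illustration

Inspect 20 units at times 1, 4 and 16 without withdrawals, and let $t_0=2$. The survivor counts $(16,10,4)$ are fitted exactly by $\bar F(t)=1/(1+t/4)$, so the MLE of the reliability is $2/3$.

Now let one more unit survive the last inspection. The counts $(16,10,5)$ are fitted exactly when $(1.25^\nu-1)(2^\nu+1)=2^\nu-1$, that is, at $\nu\approx2.25$. The MLE falls to $0.658$. With acceptance limit $0.66$, the longer life turns acceptance into rejection.

Next consider the battery example of Das et al. (2024, Table 2). Here $(\eta_1,\eta_2,\gamma_0,\nu_0)=(1.291,1.339,1.644,1)$, $t_0=0.5$ and $(\alpha,\beta)=(0.05,0.1)$, with $\pi_0=0.710$ and $\pi_1=0.557$. Their plan with eight inspections at spacing $0.246$ uses 66 units.

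Take $\nu_1=\infty$ and apply Theorem 2(I) with $k=2$ to the Pareto lot of reliability $\pi_1$ and shape $0.57$. The inequalities (2) read $0.378\le0.397$ for $i=1$ and $0.794\ge0.788$ for $i=3$. They follow for $i>3$ by convexity of the $\infty$-plot of $\theta_0$. A valid monotone plan on this schedule therefore needs at least $N(0.7155,0.5622)$ units, which is about 81 by the normal approximation. The same approximation gives about 82 for the attribute plan.

The figure 66 is calibrated at a single rejectable lot, so this gap reflects uniform protection as well as monotonicity. If the schedule is free, the leading term of (3) for this planning lot is $0.76(1-M^{-2})\sqrt{n_A}$.

## 7. Conclusion

When a lot may carry more frailty than was planned for, any valid plan that saves a fixed fraction of a large sample must sometimes penalize a longer life. Monotone plans save only a multiple of $\sqrt{n_A}$ units, and we have found that multiple for every number of inspections. Dependence matters here through the lifetime laws it generates: two lots can have the same reliability at $t_0$ while one is more reliable at every other time.

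Two extensions remain open. One is a planning lot with unequal shapes, for which the causes carry information about the lifetime law. The other is the sharp constant when a finite number of inspections are chosen adaptively.

## Appendix A. Proof of Theorem 1

Take a lot with reliability $\pi$ and $\nu=0$, and its tangent lot with a finite variance in $(0,\nu_1]$. Couple them by (1). Their values of $x=\log(T/t_0)$ are related by an increasing diffeomorphism $g$ of $\mathbb R$, with $g(0)=0$ and $g(x)>x$ for $x\ne0$.

Regard $A$ as a function of $\mathbf x$ and $\mathbf c$, and let $g$ act coordinatewise. Monotonicity gives $A(g\mathbf x,\mathbf c)\ge A(\mathbf x,\mathbf c)$, and the two sides have equal expectations. Hence, for each $\mathbf c$, they agree almost everywhere. Since $g$ and $g^{-1}$ preserve null sets, each open orthant contains a point $\mathbf x$ with $A(g^m\mathbf x,\mathbf c)=A(\mathbf x,\mathbf c)$ for all integers $m$.

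On each open half-line, the forward iterates of $g$ tend to the right endpoint and the backward iterates to the left endpoint. Every $\mathbf y$ in the same orthant as $\mathbf x$ therefore satisfies $g^{-m}\mathbf x\le\mathbf y\le g^m\mathbf x$ for some $m$. Monotonicity gives $A(\mathbf y,\mathbf c)=A(\mathbf x,\mathbf c)$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Part (I).** Let $Q$ give mass $s_k'$ to $\{T>L_k\}$ and have the same conditional laws as $\theta_0$ on both sides of $L_k$. Condition (2) says that $Q(T>L_i)\le s_i'$ for all $i$. By Lemma 1, $E_QA\le\beta$. The number of lifetimes exceeding $L_k$ is sufficient for the pair $\{\theta_0,Q\}$. Conditioning $A$ on it gives a binomial test with the required risks.

**Part (II).** Let $t_0=L_k$. The tangent lot of $\theta_0$ with variance $\nu_1$ has reliability greater than $s_i$ at each $L_i$, $i\ne k$. These finitely many inequalities persist when its parameter $\pi$ is lowered by a small $\delta$. Together with $s_k'=\pi_1<s_k$, they imply (2). Part (I) gives the bound $n_A$, and the attribute plan attains it.

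**Part (III).** Suppose first that $L_k<t_0<L_{k+1}$. Draw the line through the two points of the $\nu_1$-plot of $\theta_0$ that correspond to $L_k$ and $L_{k+1}$. By strict convexity, it defines a lot with reliability $\pi^*<\pi_0$ at $t_0$ and at least $s_i$ at every $L_i$. If $\pi_1\ge\pi^*$, this lot is rejectable, and Lemma 1 gives the contradiction $1-\alpha\le\beta$.

In the other two cases, $\pi^*<\pi_0$ is clear. Take lots with reliability $\pi_1\ge\pi^*$, and let $\gamma\to0$ if $t_0<L_1$ and $\gamma\to\infty$ if $t_0>L_M$. Their reliabilities at each $L_i$ converge to $\pi_1$ and to 1, respectively, and these limits are at least $s_i$. The acceptance probability is a polynomial in these reliabilities, so the same contradiction follows.

Conversely, let $\pi_1<\pi^*$. There is $\varepsilon>0$ such that every rejectable lot has $\bar F(L_i)\le s_i-2\varepsilon$ for some $i$. This is immediate if $t_0<L_1$. Otherwise it follows from the convexity inequality

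$$G_{\nu_1}(\pi)\le\omega G_{\nu_1}(\bar F(L_k))+(1-\omega)G_{\nu_1}(\bar F(L_{k+1})).$$

Accept when the surviving fraction at every $L_i$ is at least $s_i-\varepsilon$. This plan is monotone, and by Hoeffding's inequality it is valid for large $n$. ∎

**Corollary 1.** Fix $0<\nu_0<\nu_1<\infty$. Since $\pi^*$ is continuous in $\theta_0$ and smaller than $\pi_0$, we can choose $\theta_0$ and $\pi_1$ with $\pi^*<\pi_1<\pi_c<\pi_0$. The constructions above give a lot of reliability at most $\pi_1$ that dominates $\theta_0$ at all inspection times. Its acceptance probability tends to 0, while that of $\theta_0$ tends to 1. By Lemma 1, the rule is not monotone for large $n$. ∎

## Appendix C. Two Expansions

The first lemma is the classical Edgeworth expansion (Feller, 1971, Chapter XVI), in a form suited to triangular arrays.

**Lemma 3.** *Along a sequence $n\to\infty$, let $S$ be a sum of at most $n+1$ independent variables with uniformly bounded fourth moments. Let $S$ have variance $B^2\ge cn$, with $c>0$, and third cumulant $k_3$. Suppose that $\int_{|t|>\varepsilon}|Ee^{itS}|\,dt=o(n^{-1/2})$ for each $\varepsilon>0$. Put*

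$$\xi(y)=ES+yB+\frac{k_3}{6B^2}(y^2-1).$$

*Then, for fixed $y$ and bounded $x$,*

$$P\{S\le\xi(y)+x\}=\Phi(y)+\Phi'(y)\,x/B+o(n^{-1/2}).$$

*Proof.* For a small fixed $\varepsilon$ and $|t|\le\varepsilon$,

$$\log Ee^{it(S-ES)}=-B^2t^2/2-ik_3t^3/6+O(nt^4).$$

So the characteristic function differs from $e^{-B^2t^2/2}(1-ik_3t^3/6)$ by $O\{(nt^4+n^2t^6)e^{-B^2t^2/4}\}$. After division by $|t|$, this integrates to $O(1/n)$. The range $|t|>\varepsilon$ contributes $o(n^{-1/2})$. Fourier inversion gives, uniformly in $y$,

$$P(S\le ES+yB)=\Phi(y)-\frac{k_3}{6B^3}(y^2-1)\Phi'(y)+o(n^{-1/2}).$$

Taylor's formula completes the proof. ∎

In the rest of Appendices C and D, $\chi=1-2\pi_0$, $r$ is a fixed real number, and

$$n=\lceil z^2v\delta^{-2}(1+r\delta)\rceil,\qquad r_0=-\frac{\chi(z_\alpha+2z_\beta)}{3zv}. \tag{5}$$

Also, $W$ is an independent normal variable with mean 0 and variance $n^{1/4}$.

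**Lemma 4.** *Let $Y$ be a uniformly bounded variable depending on $\delta$, with mean $\mu_j$ and variance $\sigma_j^2$ under two laws $j=0,1$. Suppose that both third central moments tend to $v\chi$, that $\sigma_0^2\to v$, and that*

$$\sigma_1^2=\sigma_0^2-\chi\delta+o(\delta),\qquad \frac{\mu_0-\mu_1}{\sigma_0}=\frac{\delta}{\sqrt v}\Big\{1+\frac{g\delta}2+o(\delta)\Big\}.$$

*Then Lemma 3 applies under both laws to $S=\sum_{k=1}^nY_k+W$, where the $Y_k$ are independent copies of $Y$. Moreover,*

$$\xi_0(-z_\alpha)-\xi_1(z_\beta)\to\tfrac12z^2v(r+g-r_0). \tag{6}$$

*Proof.* Split $W$ into $n$ independent, identically distributed normal parts. The bound $|Ee^{itS}|\le e^{-n^{1/4}t^2/2}$ verifies the integral condition, and

$$\xi_j(y)=n\mu_j+y\sigma_j\sqrt n+\chi(y^2-1)/6+o(1). \tag{7}$$

The left side of (6) is therefore

$$\sigma_0\sqrt n\Big\{\frac{z(r+g)\delta}2+\frac{z_\beta\chi\delta}{2v}+o(\delta)\Big\}+\frac{\chi(z_\alpha^2-z_\beta^2)}6+o(1).$$

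Since $\sigma_0\sqrt n\sim zv/\delta$, the limit follows. ∎

## Appendix D. Proof of Theorem 3

Put $c_M=1-M^{-2}$ and

$$g_M=\frac{c_M}{12v^2\Delta}=c_M\Big(\frac{\ell}{6v}-\frac{\Delta\ell^2}{12}\Big).$$

We show that, for small $\delta$, no valid monotone plan of size (5) exists if $r<r_0-g_M$, and that one exists if $r>r_0-g_M$. Surplus units can always be ignored, so this proves

$$n_M=z^2v\delta^{-2}\{1+(r_0-g_M)\delta+o(\delta)\}.$$

For $M=1$ our construction is a binomial test, and $n_A\ge n_1$. Thus $n_A$ has the same expansion with $g_1=0$. Subtraction gives (3).

### D.1 Lower bound

Choose $g>g_M$ with $r+g<r_0$. Then choose $a\in(0,\Delta)$ with $c_M/(12v^2a)<g$. Suppose that valid monotone plans $A$ of size (5) exist along a sequence $\delta\to0$. All estimates below are uniform over the schedules.

**Step 1: a rejectable lot.** Put $m=\chi/(2v)$. Let $\bar F_1$ belong to the lot with reliability $\pi_1$, variance $\nu_1$ and shape $(1-m\delta)\gamma_0q_{\nu_0}(\pi_0)/q_{\nu_1}(\pi_1)$. Define

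$$H=\bar F_1\circ\bar F_0^{-1},\qquad D(u)=u-H(u).$$

By (1), $D(\pi_0)=\delta$ and $D'(\pi_0)=m\delta$. Near $\pi_0$,

$$H''=H'\{\kappa_{\nu_1}(H)H'-\kappa_{\nu_0}(u)\},$$

which tends to $\Delta$ as $(u,\delta)\to(\pi_0,0)$. Hence, on a fixed interval around $\pi_0$ and for small $\delta$,

$$D(u)\le\delta+m\delta(u-\pi_0)-\tfrac a2(u-\pi_0)^2. \tag{8}$$

The set $\{D>0\}$ is an interval by Lemma 2. It contains $\pi_0$, and the right side of (8) is negative at the ends of the fixed interval. So (8) holds throughout $\{D>0\}$, and $|u-\pi_0|=O(\sqrt\delta)$ there.

**Step 2: a concave majorant.** Let $\tilde D$ be the least concave function on $[0,1]$ that vanishes at 0 and 1 and satisfies $\tilde D\ge D$ at $s_1,\dots,s_M$. For $M=\infty$, require $\tilde D\ge D$ everywhere.

Suppose that $\tilde D\not\equiv0$. The measure $-\tilde D''$ on $(0,1)$ is carried by the constraint points at which $\tilde D=D>0$. Write it as $\lambda$ times the law of a variable $V$. Then $V$ takes at most $M$ values, $|V-\pi_0|=O(\sqrt\delta)$, and

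$$\tilde D(u)=\lambda E\{\min(u,V)-uV\},\qquad \tilde D'=\lambda\psi,\qquad \psi(u)=P(V>u)-EV. \tag{9}$$

Let $V'$ be an independent copy of $V$. Put $\bar y=EV-\pi_0$, $\varsigma^2=E(V-\pi_0)^2$ and $\Gamma=E|V-V'|$. Then

$$\Sigma:=\int_0^1\psi^2=E\min(V,V')-(EV)^2=v+\chi\bar y-\bar y^2-\Gamma/2.$$

By (8) and (9),

$$\lambda\Sigma=E\tilde D(V)=ED(V)\le\delta+m\delta\bar y-a\varsigma^2/2.$$

Next let $R(x)=P(V'<x)-P(V'>x)$. We have $\Gamma=2E\{(V-\pi_0)R(V)\}$ and $ER(V)^2=(1-\sum p_i^3)/3$, where the $p_i$ are the masses of the atoms of $V$. Since $\sum p_i^3\ge M^{-2}$, the Cauchy–Schwarz inequality gives $\Gamma\le2\varsigma\sqrt{c_M/3}$.

Take logarithms in $\lambda^2\Sigma=(\lambda\Sigma)^2/\Sigma$. The terms linear in $\bar y$ cancel by the choice of $m$, leaving

$$\log\frac{v\lambda^2\Sigma}{\delta^2}\le\frac{\varsigma}{v}\sqrt{\frac{c_M}3}-\Big(\frac a\delta-O(1)\Big)\varsigma^2\le\frac{c_M\delta}{12v^2a}+O(\delta^2).$$

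We may therefore increase $\lambda$ in (9) until

$$\lambda^2\Sigma=\delta^2(1+g\delta)/v. \tag{10}$$

If the original majorant was zero, take $V=\pi_0$ and define $\lambda$ and $\tilde D$ by (9) and (10). In either case $\tilde D\ge D$ at the constraint points, $\Sigma\to v$ and $\lambda\sim\delta/v$.

**Step 3: reduction to two laws.** Let $P_0$ be the law of the planning lot and let $U=\bar F_0(T)$. Define $Q$ by $dQ/dP_0=1-\lambda\psi(U)$. Then $Q(U<u)=u-\tilde D(u)\le H(u)$ at the constraint points. Lemma 1 gives $E_QA\le\beta$.

Put

$$Y=-\lambda^{-1}\log\{1-\lambda\psi(U)\}=\psi(U)+\lambda\psi(U)^2/2+O(\lambda^2).$$

Under $P_0$, the variable $\psi(U)$ has mean 0 and converges boundedly to $1\{U<\pi_0\}-\pi_0$, whose third moment is $v\chi$. Taking $Q$ as law 1, we obtain

$$\mu_0-\mu_1=\lambda\{\Sigma+\lambda v\chi/2+o(\delta)\},\quad \sigma_0^2=\Sigma+\lambda v\chi+o(\delta),\quad \sigma_1^2=\Sigma+o(\delta).$$

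By (10), Lemma 4 applies with the chosen $g$.

Let $S'=\sum Y_k$, choose $\tau$ with $P_0(S'+W>\tau)=1-\alpha$, and put $A^*=\Phi\{(S'-\tau)/n^{1/8}\}$. Lemma 3 gives $\tau=\xi_0(-z_\alpha)+o(1)$. The limit in (6) is negative, so for some $c>0$,

$$E_QA^*\ge\beta+cn^{-1/2}. \tag{11}$$

**Step 4: comparison with $A$.** The likelihood ratio of the sample is $e^{-\lambda S'}$, and $E_{P_0}A\ge E_{P_0}A^*$. Therefore

$$E_Q(A^*-A)\le E_{P_0}\big[(A^*-A)(e^{-\lambda S'}-e^{-\lambda\tau})\big]\le E_{P_0}\Big[\Phi\Big(-\frac{|S'-\tau|}{n^{1/8}}\Big)\big|e^{-\lambda S'}-e^{-\lambda\tau}\big|\Big].$$

Since $\mu_0=O(\delta)$, we have $\lambda\tau=O(1)$. On $\{|S'-\tau|\le n^{1/6}\}$ the last integrand is $O(n^{-1/3})$, and this event has probability $O(n^{-1/3})$ by the Berry–Esseen theorem. Elsewhere the integrand is $O(e^{-n^{1/12}/4})$. Hence $E_QA^*\le\beta+O(n^{-2/3})$, which contradicts (11).

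### D.2 Upper bound for finite $M$

Let $r>r_0-g_M$ and put $\zeta=z^2v(r+g_M-r_0)/4>0$. For $M=1$, apply Lemmas 3 and 4 to $Y=1\{T>t_0\}$ with $g=0$, accepting when $S>\xi_0(-z_\alpha)-\zeta$.

For $M\ge2$, use the schedule (4) and put

$$Y=\frac1M\sum_{i=1}^M1\{T>L_i\},\qquad Z=1\{L_1<T\le L_M\}.$$

For a lot with parameters $(\pi_j,\gamma,\nu_j)$, where $j=0$ or 1, let $b=\delta\gamma q_{\nu_j}(\pi_j)/\{\gamma_0q_{\nu_0}(\pi_0)\}$. The planning lot has $b=\delta$. As $b\to0$, (1) gives

$$\bar F(L_i)=\pi_j-be_i+\tfrac12\kappa_{\nu_j}(\pi_j)b^2e_i^2+O(b^3).$$

The $e_i$ are symmetric about 0, with mean square $\ell^2c_M/12$ and mean absolute difference $\ell c_M/3$. Also, $E\{Y(1-Y)\}$ is half the mean absolute difference of the $\bar F(L_i)$. Thus

$$\begin{aligned}EY&=\pi_j+\kappa_{\nu_j}(\pi_j)b^2\ell^2c_M/24+O(b^3),\\ \operatorname{Var}Y&=\pi_j(1-\pi_j)-b\ell c_M/6+O(b^2),\\ EZ&=2be_M+O(b^3).\end{aligned} \tag{12}$$

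Lemma 4 therefore applies, with $g=g_M$, to the two lots with $b=\delta$. Let $\xi_0$ and $\xi_1$ refer to these lots, and put

$$\tau=\xi_0(-z_\alpha)-\zeta=\xi_1(z_\beta)+\zeta+o(1),\qquad d_0=E_{\theta_0}Z.$$

Accept the lot if the surviving fraction at $L_M$ is at least $\pi_0-\delta^{7/8}$ and

$$\sum_kY_k-\delta^{3/4}\Big|\sum_kZ_k-nd_0\Big|+W>\tau. \tag{13}$$

Moving a lifetime past one inspection raises $\sum Y_k$ by $1/M$ and changes $\sum Z_k$ by at most 1. The plan is therefore monotone once $\delta^{3/4}\le1/M$.

**Producer's risk.** By the Hoeffding and Bernstein inequalities, outside an event of probability $O(e^{-c\delta^{-1/4}})$ the condition at $L_M$ holds and the penalty in (13) is at most $\delta^{1/8}$. Lemma 3 shows that the risk is below $\alpha$ for small $\delta$.

**Consumer's risk.** By Lemmas 1 and 2, it suffices to consider lots with $\pi=\pi_1$ and $\nu=\nu_1$. Take any sequence of these as $\delta\to0$. If $\bar F(L_M)<\pi_0-2\delta^{7/8}$, the condition at $L_M$ fails with probability tending to 1. Otherwise $b=O(\delta^{7/8})$.

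In the latter case, put $\tilde Y=Y-\delta^{3/4}\operatorname{sign}(EZ-d_0)(Z-d_0)$. Acceptance implies $\sum\tilde Y_k+W>\tau$. We have

$$E\tilde Y=EY-\delta^{3/4}|EZ-d_0|,\qquad \operatorname{Var}\tilde Y=\operatorname{Var}Y+o(\delta),$$

and the third central moment of $\tilde Y$ tends to $v\chi$. So Lemma 3 and (7) apply to this sum, giving a function $\tilde\xi$. Since $b^3=o(\delta^2)$ and $b^2=o(\delta)$, (12) yields

$$\tilde\xi(z_\beta)-\xi_1(z_\beta)\le n|b-\delta|\{O(\delta^{7/8})-2e_M\delta^{3/4}\}+o(1)\le o(1).$$

By Lemma 3, the acceptance probability is eventually below $\beta$. The sequence was arbitrary, so the plan is valid for all small $\delta$.

### D.3 Upper bound for $M=\infty$

Let $U_{(i)}=\bar F(T_{[i]})$, which are increasing uniform order statistics. By (1), Algorithm 1 accepts exactly when

$$m_\nu:=G_\nu^{-1}\Big(\sum_i\omega_iG_\nu(U_{(i)})\Big)<\pi.$$

By Lemma 2 and Jensen's inequality, $m_\nu$ is nonincreasing in $\nu$. The acceptance probability is therefore free of $\gamma$ and nondecreasing in $\pi$ and $\nu$. It is also continuous and nonincreasing in $j$. It suffices to find, for $r>r_0-g_\infty$, one $j$ that meets the risks at $(\pi_0,\nu_0)$ and $(\pi_1,\nu_1)$.

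Write $j=(n+1)p$ with $p=\pi_0+O(\delta)$, and put $\bar U=\sum\omega_iU_{(i)}$. Represent $U_{(i)}$ as $(X_1+\dots+X_i)/(X_1+\dots+X_{n+1})$, with independent standard exponentials $X_k$.

Only $O(1/\delta)$ weights are positive. By Bernstein's inequality, with probability $1-o(\delta)$ we have $|\bar U-\pi_0|\le\delta^{3/4}$ and

$$|U_{(i)}-U_{(i')}-(i-i')/n|\le\delta^{5/4}$$

for all $i,i'$ of positive weight. On this event, $\sum\omega_i(U_{(i)}-\bar U)^2=\ell^2\delta^2/12+o(\delta^2)$. Since $G_\nu''/G_\nu'=-\kappa_\nu$, Taylor's formula gives

$$m_\nu=\bar U-\kappa_\nu(\pi_0)\ell^2\delta^2/24+o(\delta^2),\qquad \nu\in\{\nu_0,\nu_1\}.$$

Up to probability $o(\delta)$, acceptance at $(\pi_h,\nu_h)$, $h=0,1$, therefore lies between two events $\{\bar U<u_h\pm o(\delta^2)\}$, where

$$u_h=\pi_h+\kappa_{\nu_h}(\pi_0)\ell^2\delta^2/24.$$

Put $a_k=\sum_{i\ge k}\omega_i$. Then $\bar U<u$ if and only if $S=\sum_{k=1}^{n+1}(u-a_k)X_k>0$. The weights satisfy $\sum a_k=j+o(1)$ and $\sum a_k(1-a_k)=w/6+O(1)$.

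For $u=\pi_0+O(\delta)$, we have $|Ee^{itS}|\le(1+ct^2)^{-cn}$ for some $c>0$, and $k_3=-2nv\chi+o(n)$. Lemma 3 applies, with

$$\xi_u(y)=n(u-p)+y\sqrt{n\{p(1-p)-\ell\delta/6\}}-\chi(y^2-1)/3+o(1).$$

A change of $o(\delta^2)$ in $u$ affects only the remainder.

Let $\zeta=z^2v(r+g_\infty-r_0)/4$. By the intermediate value theorem, choose $p$ with $\xi_{u_0}(-z_\alpha)=\zeta+o(1)$. Then $p=\pi_0-z_\alpha\delta/z+O(\delta^2)$, and substitution gives

$$\xi_{u_0}(-z_\alpha)-\xi_{u_1}(z_\beta)\to\frac{z^2v}2(r+g_\infty)+\frac{\chi zz_\alpha}2+\frac{\chi(z_\beta^2-z_\alpha^2)}3=2\zeta.$$

Hence $\xi_{u_1}(z_\beta)\to-\zeta$. By Lemma 3, both risks are met for small $\delta$. ∎

## Appendix E. Proof of Theorem 4

Inspect at $L_i=t_0e^{x_i}$, where $x_1=-b$ and $x_2=b$ for a small $b>0$. In case (II), add $x_3=1$. Let $\mathbf S_\theta$ be the vector of reliabilities at these times, let $\mathbf s=\mathbf S_{\theta_0}$, and write $q=q_{\nu_0}$.

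We first construct a function $\Psi$, smooth near $\mathbf s$, such that $\Psi(\mathbf s)=\pi_0$ and $\Psi(\mathbf S_\theta)\le\pi_1$ for all rejectable lots with $\mathbf S_\theta$ near $\mathbf s$. We write its partial derivatives at $\mathbf s$ as $a_i=\omega_iq(\pi_0)/q(s_i)$.

**Case (I).** Take

$$\Psi(\mathbf S)=G_{\nu_0}^{-1}\big[\{G_{\nu_0}(S_1)+G_{\nu_0}(S_2)\}/2\big].$$

By convexity of the $\nu_0$-plots, $\Psi(\mathbf S_\theta)\le\pi_1$ for every rejectable lot. Here $\omega_1=\omega_2=1/2$, and we set $a_3=0$.

**Case (II).** Parametrize lots by $G_\nu(\bar F(t_0e^x))=\mu+\gamma x$. At $\theta_0$,

$$d\bar F=-q(\bar F)\{d\mu+x\,d\gamma-k(x)\,d\nu\},\qquad k(x)=\partial_\nu G_\nu(\bar F_0(t_0e^x))\big|_{\nu=\nu_0}.$$

Differentiation gives $k''=\gamma_0^2q\,\partial_\nu\kappa_\nu>0$. Hence $(\mu,\gamma,\nu)\mapsto\mathbf S_\theta$ is locally a diffeomorphism. If $\nu_0=0$, we use the same formulas for slightly negative $\nu$, where the convexity calculation of Lemma 2 still holds.

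A strictly convex plot meets a line at most twice, so no other lot shares the three reliabilities. We may thus take $\Psi$ to be the reliability at $t_0$ of the local inverse. The chain rule gives

$$\sum_i\omega_i\,(1,x_i,k(x_i))=(1,0,k(0)).$$

Subtract from $k$ its tangent at 0. The result is $O(b^2)$ at $\pm b$ and positive at 1. It follows that $\omega_3=O(b^2)$ and $\omega_1,\omega_2=1/2+O(b)$.

**Variance.** In both cases $a_1,a_2=1/2+O(b)$, $a_1+a_2=1+O(b^2)$ and $a_3=O(b^2)$. Put $Y=\sum_ia_i1\{T>L_i\}$. Under $\theta_0$ we have $EY=\pi_0+O(b^2)$, and

$$\sigma^2:=\operatorname{Var}Y=(EY)(1-EY)-E\{Y(1-Y)\}=v-\frac{s_1-s_2}4+O(b^2).$$

Since $s_1-s_2\sim2b\gamma_0q(\pi_0)$, we can fix $b$ so that $\sigma^2<v$.

**The plan.** Choose $\sigma'\in(\sigma,\sqrt v)$, and put $n=\lceil z^2\sigma'^2/\delta^2\rceil$ and $\varepsilon=n^{-1/3}$. Let $\hat S_i$ be the surviving fractions. Accept if

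$$\sum_ia_i(\hat S_i-s_i)\ge-z_\alpha\delta/z\quad\text{and}\quad \hat S_i\ge s_i-\varepsilon\ \text{ for all }i.$$

In case (II), require also that $\hat S_i\le s_i+\varepsilon$ for all $i$. The plan in case (I) is monotone, because $a_1,a_2>0$. In both cases the producer's risk tends to $\Phi(-z_\alpha\sigma'/\sigma)<\alpha$.

A lot whose reliabilities violate the side conditions with $2\varepsilon$ in place of $\varepsilon$ is rejected with probability tending uniformly to 1. Every other rejectable lot has $\mathbf S_\theta=\mathbf s+O(\varepsilon)$. In case (I), this follows from the lower bounds together with $\Psi(\mathbf S_\theta)<\Psi(\mathbf s)$.

For these lots, Taylor's formula gives

$$\sum_ia_i(S_{\theta,i}-s_i)\le-\delta+O(\varepsilon^2)=-\delta+o(\delta).$$

By the Berry–Esseen theorem, the consumer's risk has upper limit at most $\Phi(-z_\beta\sigma'/\sigma)<\beta$. The plan is therefore valid for small $\delta$, and $n/n_A\to\sigma'^2/v<1$. ∎
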